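# A Sharp Step Size Threshold for Projected Proximal Point Algorithms with Odd Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the perturbed proximal point algorithms of Li and Shi, each inexact resolvent step is followed by a projection onto a closed convex set $\Omega$. Their convergence theorem assumes finite dimension. This paper determines how much growth of the step sizes can be allowed if that assumption is replaced by symmetry, meaning that the maximal monotone operator is odd and $\Omega=-\Omega$. Relative errors are bounded by a constant less than 1, and relaxation factors stay away from 0 and 2. For a nondecreasing function $\phi\ge1$, we prove that strong convergence holds for all symmetric problems and all step sizes $1\le\beta_k\le\phi(k)$ if and only if
$$\sum_{k\ge2}\frac1{k\log k\,\sqrt{\phi(k)}}=\infty .$$
When the series converges, we construct a counterexample with a bounded linear operator, a closed subspace $\Omega$, and no errors. In particular, a bound of order $(\log\log k)^p$ guarantees strong convergence exactly when $p\le2$.

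**Keywords:** Variational inclusion; Proximal point algorithms; Odd monotone operator; Strong convergence; Counterexample

## 1. Introduction

Many variational inequalities and inclusions can be written as a constrained monotone inclusion in a real Hilbert space $H$. Given a maximal monotone operator $B:H\to2^H$ and a nonempty closed convex set $\Omega\subset H$, the problem is to find $x\in\Omega$ such that
$$0\in Bx. \tag{1.1}$$
This includes Noor's set-valued variational inclusion [16] under the monotonicity hypotheses of Li and Shi [15] (see Remark 2.1). Li and Shi studied two algorithms with relative errors, closely related to those of Solodov and Svaiter [20,21] and He, Liao and Yang [10]. Without errors or relaxation, both reduce to
$$x_{k+1}=P_\Omega(I+\beta_kB)^{-1}x_k. \tag{1.2}$$
Their Theorem 3.1 gives strong convergence when $H$ is finite dimensional. Its proof uses the existence of a solution and $\inf_k\beta_k>0$, but no upper bound on $\beta_k$.

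The dimension hypothesis cannot simply be deleted, by the examples of Güler [9] and Hundal [11]; see also [3,5]. Those examples are nonlinear and not symmetric, and symmetry is the classical way to recover strong convergence [1,2,6,7]. If $B$ is odd, $\Omega=-\Omega$ and $\beta_k$ is constant, then (1.2) iterates an odd averaged mapping, so it converges strongly by a theorem of Baillon, Bruck and Reich [2].

The closest linear counterexamples are the divergent products of orthogonal projections of Paszkiewicz [17], Kopecká and Müller [13], and Kopecká and Paszkiewicz [14]. They need at least three subspaces, taken in an irregular order, since quasi-periodic products converge strongly [19]. In (1.2), one projection alternates strictly with the resolvents of one operator.

The purpose of this paper is to find how far symmetry can replace finite dimension when the step sizes vary. For step sizes $1\le\beta_k\le\phi(k)$, with $\phi$ nondecreasing, the answer is the condition
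$$\sum_{k\ge2}\frac1{k\log k\,\sqrt{\phi(k)}}=\infty. \tag{1.3}$$
Under (1.3), both algorithms converge strongly for every symmetric problem, provided the relative error tolerance is less than 1 and the relaxation factors stay away from 0 and 2 (Theorem 3.1). If (1.3) fails, then for some admissible step sizes the exact iteration (1.2) has no strongly convergent subsequence, although $B$ is bounded and linear and $\Omega$ is a subspace (Theorem 3.2). The first result extends the constant step size consequence of [2] and the symmetric case of [15, Theorem 3.1]. The second shows that its growth condition cannot be improved. We know of no earlier linear counterexample for (1.2) with $\inf_k\beta_k>0$, at any rate of growth.

## 2. Preliminary

All Hilbert spaces are real. Throughout, $\phi:\{0,1,2,\dots\}\to[1,\infty)$ is nondecreasing. The lower bound $\beta_k\ge1$ is a normalization, since any positive lower bound can be absorbed into $B$.

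**Definition 2.1** An operator $B$ is *odd* if $B(-x)=-Bx$ for all $x$. Problem (1.1) is *symmetric* if $B$ is odd and $\Omega=-\Omega$.

A symmetric problem has the solution $0$. Indeed $0\in\Omega$ by convexity. If $v\in Bx$, comparison with $-v\in B(-x)$ gives $\langle v,x\rangle\ge0$, so $0\in B0$ by maximality.

**Remark 2.1** The problem in [15] is to find $u$ with $g(u)\in\Omega$, $w\in Tu$ and $y\in Vu$ such that $0\in N(w,y)+A(g(u))$. There $A$ is maximal monotone, $g$ is invertible with Lipschitz inverse, $T$ and $V$ are Lipschitz in the Hausdorff metric, and $N$ is Lipschitz and $g$-monotone in each argument.

These hypotheses make $Fx=N(Tg^{-1}x,Vg^{-1}x)$ monotone and Lipschitz in the Hausdorff metric. It is well known that such a mapping is single-valued. For if $p,q\in Fx$, choose $q_t\in F(x+t(p-q))$ with $q_t\to q$ as $t\downarrow0$; then $\langle q_t-p,p-q\rangle\ge0$ gives $p=q$. Hence $B=F+A$ is maximal monotone. The substitution $x=g(u)$ gives (1.1), and strong convergence of $x_k=g(u_k)$ implies that of $u_k$.

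We need two lemmas.

**Lemma 2.1** [4] (i) If $B$ is maximal monotone, $v_k\in By_k$, $y_k\rightharpoonup y$ and $v_k\to v$, then $v\in By$.

(ii) Let $C\subset H$ be nonempty. If $\lim_k\|x_k-x\|$ exists for each $x\in C$ and every weak sequential cluster point of $\{x_k\}$ lies in $C$, then $\{x_k\}$ converges weakly to a point of $C$.

**Lemma 2.2** Let $K_n\to\infty$ be positive integers with $\log K_{n+1}/\log K_n\to q\in(1,\infty)$. Then (1.3) holds if and only if $\sum_n\phi(K_n)^{-1/2}=\infty$.

*Proof.* The sum of $1/(k\log k)$ over $K_n\le k<K_{n+1}$ tends to $\log q$. On this range $\phi(K_n)\le\phi(k)\le\phi(K_{n+1})$. ∎

We also use the nonexpansiveness of $P_\Omega$ and the inequality
$$\langle x-P_\Omega x,\;y-P_\Omega x\rangle\le0\qquad(x\in H,\ y\in\Omega). \tag{2.1}$$

## 3. Main result

We state the algorithms of [15] for (1.1), prove strong convergence under (1.3), and then construct the counterexample. Fix $\nu\in[0,1)$.

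**Algorithm 3.1** Starting from $x_0\in\Omega$, choose $\bar x_k$ and $e_k$ with
$$x_k+e_k\in\bar x_k+\beta_kB\bar x_k,\qquad \|e_k\|\le\nu\|x_k-\bar x_k\|, \tag{3.1}$$
and put $x_{k+1}=P_\Omega(\bar x_k-e_k)$.

**Algorithm 3.2** Fix $\gamma\in(0,1]$. Starting from $x_0\in\Omega$, choose $\bar x_k,e_k$ as in (3.1) and $\gamma_k\in[\gamma,2-\gamma]$, and put
$$d_k=x_k-\bar x_k+e_k,\qquad \alpha_k^*=\frac{\langle x_k-\bar x_k,d_k\rangle}{\|d_k\|^2},\qquad \alpha_k=\gamma_k\alpha_k^*,$$
$$x_{k+1}=P_\Omega(x_k-\alpha_kd_k).$$
If $d_k=0$, set $\alpha_k^*=1$.

**Remark 3.1** Let $d_k\ne0$. Squaring the error bound and using $\|x_k-\bar x_k\|\ge|\alpha_k^*|\|d_k\|$ gives $1-2\alpha_k^*+(1-\nu^2)(\alpha_k^*)^2\le0$. Thus
$$\frac1{1+\nu}\le\alpha_k^*\le\frac1{1-\nu}. \tag{3.2}$$
So Algorithm 3.1 is the case $\gamma_k=1/\alpha_k^*$, $\gamma=1-\nu$ of Algorithm 3.2.

Below, $c$ denotes positive constants depending only on $\nu$ and $\gamma$. For a sequence generated by Algorithm 3.2, write
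$$q_k=x_k-\alpha_kd_k-x_{k+1},\qquad \delta_k=\|x_k\|^2-\|x_{k+1}\|^2.$$
The first lemma is the usual Fejér estimate with all its terms retained.

**Lemma 3.1** Let (1.1) be symmetric and $\beta_k\ge1$. Then $\{x_k\}$ converges weakly to a solution $x_\infty$. Moreover $\delta_k\ge0$, $\sum_k\delta_k\le\|x_0\|^2$, and
$$\|x_{k+1}-x_k\|\le\alpha_k\|d_k\|\le c\sqrt{\delta_k},\qquad \|x_k-\bar x_k\|\le c\sqrt{\delta_k}, \tag{3.3}$$
$$0\le\alpha_k\langle d_k,\bar x_k\rangle\le\delta_k/2,\qquad |\langle q_k,y\rangle|\le\delta_k/2\quad(y\in\Omega). \tag{3.4}$$

*Proof.* Let $x^*$ be a solution. Expanding both sides of $\|x_k-\alpha_kd_k-x^*\|^2=\|x_{k+1}+q_k-x^*\|^2$ gives
$$
\begin{aligned}
\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2={}&\gamma_k(2-\gamma_k)(\alpha_k^*)^2\|d_k\|^2+\|q_k\|^2\\
&+2\alpha_k\langle d_k,\bar x_k-x^*\rangle+2\langle q_k,x_{k+1}-x^*\rangle .
\end{aligned}
$$
All four terms are nonnegative, by $d_k\in\beta_kB\bar x_k$ and (2.1).

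Take $x^*=0$. Then (3.3) follows from (3.2), from $x_k\in\Omega$, and from $\|d_k\|\ge(1-\nu)\|x_k-\bar x_k\|$. Applying (2.1) to $y$ and $-y$ gives $|\langle q_k,y\rangle|\le\langle q_k,x_{k+1}\rangle$, and (3.4) follows.

Finally, $d_k/\beta_k\to0$ and $x_k-\bar x_k\to0$. By Lemma 2.1(i) and the weak closedness of $\Omega$, all weak cluster points are solutions. Lemma 2.1(ii) gives weak convergence. ∎

Following Baillon's idea for odd mappings [1], we study inner products between the orbit and a delayed copy of it. The delay must be measured in accumulated step size. Suppose $1\le\beta_k\le\phi(k)$, and put
$$\tau_k=\frac{2\alpha_k\beta_k}{\gamma},\qquad t_k=\sum_{j<k}\tau_j,\qquad v_k=\frac{\alpha_kd_k}{\tau_k}\in\frac\gamma2B\bar x_k .$$
By (3.2), $1\le\tau_k\le c\phi(k)$, and so $t_k\ge k$. Let $x(t)\in\Omega$ be the piecewise affine curve with $x(t_k)=x_k$, and let $\mu(t)=\delta_k/\tau_k$ on $[t_k,t_{k+1})$. By Lemma 3.1,
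$$\int_0^\infty\mu\le\|x_0\|^2,\qquad \|x'(t)\|^2\le c\mu(t)\quad\text{a.e.} \tag{3.5}$$

**Lemma 3.2** Let (1.1) be symmetric and $1\le\beta_k\le\phi(k)$. Let $h>0$, let $M$ be a positive integer, and put $G_h(s)=\langle x(s),x(s+h)\rangle$. For almost every $s\ge0$ with $s+h\le M$,
$$|G_h'(s)|\le\mu(s)+\mu(s+h)+c\sqrt{\phi(M)}\sqrt{\mu(s)\mu(s+h)}. \tag{3.6}$$

*Proof.* Let $s\in(t_j,t_{j+1})$ and $s+h\in(t_k,t_{k+1})$, so that $j\le k\le M$. Since $x'(s)=-v_j-q_j/\tau_j$,
$$
\begin{aligned}
-G_h'(s)={}&\langle v_j,\bar x_k\rangle+\langle v_k,\bar x_j\rangle\\
&+\tau_j^{-1}\langle q_j,x(s+h)\rangle+\tau_k^{-1}\langle q_k,x(s)\rangle\\
&+\langle v_j,x(s+h)-\bar x_k\rangle+\langle v_k,x(s)-\bar x_j\rangle .
\end{aligned}
$$
Monotonicity and oddness give $\langle v_j\pm v_k,\bar x_j\pm\bar x_k\rangle\ge0$. Hence the first line has absolute value at most
$$\langle v_j,\bar x_j\rangle+\langle v_k,\bar x_k\rangle\le\tfrac12\big(\mu(s)+\mu(s+h)\big).$$
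The second line has the same bound, by (3.4). By (3.3), the third has absolute value at most
$$c\sqrt{\delta_j\delta_k}\Big(\frac1{\tau_j}+\frac1{\tau_k}\Big)=c\sqrt{\mu(s)\mu(s+h)}\Big(\sqrt{\frac{\tau_k}{\tau_j}}+\sqrt{\frac{\tau_j}{\tau_k}}\Big).$$
Both $\tau_j$ and $\tau_k$ lie in $[1,c\phi(M)]$, which proves (3.6). ∎

**Theorem 3.1** Let $B$ be an odd maximal monotone operator on a real Hilbert space, and let $\Omega=-\Omega$ be nonempty, closed and convex. Suppose that $1\le\beta_k\le\phi(k)$, where $\phi$ is nondecreasing and satisfies (1.3). Then every sequence generated by Algorithm 3.1 or 3.2 converges strongly to a solution of (1.1).

*Proof.* Let $r=\lim_k\|x_k\|$. Since $x_k\rightharpoonup x_\infty$, it suffices to show that $r=\|x_\infty\|$. By (3.3), $x(t)\rightharpoonup x_\infty$ and $\|x(t)\|\to r$ as $t\to\infty$.

Fix $m$. Let $K=K_n=2^{2^n}$, with $n$ so large that $K\ge t_m$. Averaging over $h$ and using (3.5), we find $h\in[K^2,2K^2]$ such that
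$$\int_0^K\mu(s+h)\,ds\le\frac{\|x_0\|^2}{K}. \tag{3.7}$$
Averaging over $\sigma$, we then find $\sigma\in[K^5,2K^5]$ such that
$$\|x(\sigma+h)-x(\sigma)\|^2\le ch\int_\sigma^{\sigma+h}\mu\le\frac{ch^2\|x_0\|^2}{K^5}\le\frac{4c\|x_0\|^2}{K}. \tag{3.8}$$
Note that $\sigma+h\le K^8=K_{n+3}$.

Integrate (3.6) over $[t_m,\sigma]$. For its last term, use the Cauchy–Schwarz inequality and (3.7) on $[t_m,K]$, and the arithmetic–geometric mean inequality on $[K,\sigma]$. This gives
$$|G_h(\sigma)-G_h(t_m)|\le2\sum_{j\ge m}\delta_j+c\sqrt{\phi(K_{n+3})}\;\zeta_n, \tag{3.9}$$
where
$$\zeta_n=\frac{\|x_0\|^2}{\sqrt{K_n}}+\int_{K_n}^{K_{n+3}}\mu .$$

We have $\sum_n\zeta_n<\infty$, whereas $\sum_n\phi(K_{n+3})^{-1/2}=\infty$ by Lemma 2.2. So the last term of (3.9) tends to zero along a subsequence. As $n\to\infty$, (3.8) gives $G_h(\sigma)\to r^2$, and weak convergence gives $G_h(t_m)\to\langle x_m,x_\infty\rangle$. Therefore
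$$|r^2-\langle x_m,x_\infty\rangle|\le2\sum_{j\ge m}\delta_j .$$
Letting $m\to\infty$ yields $r^2=\|x_\infty\|^2$. ∎

**Remark 3.2** By Remark 2.1, finite dimension in [15, Theorem 3.1] can be replaced by the assumptions that $F+A$ is odd, $\Omega=-\Omega$, and the step sizes are as in Theorem 3.1.

We turn to the counterexample. The next lemma, a version for two orbits of inequality (3.4) of [15], reduces the task to constructing an approximate orbit. Its main errors need only be square summable.

**Lemma 3.3** Let $B$ be maximal monotone and $\beta_k>0$. Suppose that
$$w_k\in By_k,\qquad \tilde x_{k+1}=P_\Omega(\tilde x_k-\beta_kw_k)+r_k,$$
and put $\tilde e_k=y_k+\beta_kw_k-\tilde x_k$. Then the sequence (1.2) with $x_0=\tilde x_0$ satisfies
$$\|x_k-\tilde x_k\|\le\Big(\sum_{j<k}\|\tilde e_j\|^2\Big)^{1/2}+\sum_{j<k}\|r_j\|.$$

*Proof.* Put $p=\tilde x_k-x_k$ and $p'=\tilde x_k-\beta_kw_k-(I+\beta_kB)^{-1}x_k$. Monotonicity at the points $y_k$ and $(I+\beta_kB)^{-1}x_k$ gives $\langle p-p',p'+\tilde e_k\rangle\ge0$. Hence
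$$\|p'\|^2\le\|p\|^2+2\langle p-p',\tilde e_k\rangle-\|p-p'\|^2\le\|p\|^2+\|\tilde e_k\|^2 .$$
Also $\|\tilde x_{k+1}-x_{k+1}\|\le\|p'\|+\|r_k\|$. The claim follows by induction, using $\sqrt{(a+b)^2+e^2}\le\sqrt{a^2+e^2}+b$ for $a,b\ge0$. ∎

The approximate orbit will be a pulse travelling along the real line. Resolvent steps damp a smooth pulse of length $L$ after a time of roughly $L^2$, so the pulse must be lengthened repeatedly. We spread it by the recursion of Golay, Shapiro and Rudin [8,18], which introduces signs. We then remove the signs by a rotation that is switched on and off through the choice of $\beta_k$. The spreading is pulse compression run backwards, and the switch is modelled on the quantum Zeno effect, in which frequent projections suppress a coupling.

*Parameters.* Assume that (1.3) fails. Put
$$L_n=2^{\lfloor(4/3)^n\rfloor},\qquad \lambda_n=4^{-n}L_n,$$
and let $b_n$ be the largest power of 2 not exceeding $\min\{\phi(L_n),4^n\}$. By Lemma 2.2, $\sum_nb_n^{-1/2}<\infty$. We can therefore choose powers of two $a_n$ with $1\le a_n\le b_n$, $a_n\to\infty$ and $\sum_n(a_n/b_n)^{1/2}<\infty$. The numbers
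$$\varepsilon_n=800\,\frac{b_nL_{n+2}}{\lambda_n^2}+2\pi\sqrt{\frac{a_n}{b_n}}$$
are summable, because $b_n/\lambda_n^2\le64^n/L_n^2$ and $\log_2(L_{n+2}/L_n^2)\le2-\frac29(4/3)^n$. Fix $n_0\ge6$ so large that
$$L_{n+1}\ge4^nL_n,\quad \lambda_n\ge4^{n+1}\quad(n\ge n_0),\qquad \sum_{n\ge n_0}\varepsilon_n\le\frac1{320}. \tag{3.10}$$
Then replace $a_{n_0}$ by 1, which preserves (3.10). In the construction, all indices $m,n$ are at least $n_0$.

*Spreading the pulse.* Let $E=L^2(\mathbb R;\mathbb R^2)$ and $U_tf=f(\cdot-t)$. Let $D$ be differentiation, with domain $H^1(\mathbb R;\mathbb R^2)$; it is skew-adjoint. Let $Q$ be the rotation of $\mathbb R^2$ by $\pi/2$, acting pointwise on $E$. For $h>0$ define
$$R_h(f_1,f_2)=2^{-1/2}(f_1+U_hf_2,\;f_1-U_hf_2).$$
This is an orthogonal operator on $E$ that commutes with translations, and hence with $D$. Both $R_h$ and $R_h^{-1}$ enlarge supports by a distance of at most $h$. Put
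$$M_n=R_{L_{n+1}/2}\cdots R_{4L_n}R_{2L_n}R_{L_n},\qquad W_n=M_nM_{n-1}\cdots M_{n_0}.$$
Then $M_n$ and $M_n^{-1}$ enlarge supports by at most $L_{n+1}-L_n$.

Consider the unit vectors $p_n=(2L_n)^{-1/2}(1,1)\mathbf 1_{[0,L_n)}$. Each factor of $M_n$, applied in turn to $p_n$, places two blocks side by side without overlap. So $M_np_n$ vanishes outside $[0,L_{n+1})$, and on each cell
$$[jL_n,(j+1)L_n),\qquad 0\le j<L_{n+1}/L_n,$$
it equals one of the four constants $(2L_{n+1})^{-1/2}(\pm1,\pm1)$. Choose $\kappa_{n,j}\in\{0,1,2,3\}$ such that
$$Q^{\kappa_{n,j}}M_np_n=p_{n+1}\quad\text{on cell } j. \tag{3.11}$$

*Removing the signs.* Put $\sigma_{n_0}=0$ and $\sigma_n=2L_{n+1}$ for $n>n_0$. Call the time interval $[\sigma_n,\sigma_{n+1}]$ *stage $n$*. It contains $[2L_{n+1},3L_{n+1}]$, which is tiled by the intervals
$$I_{n,j}=[3L_{n+1}-(j+1)L_n,\;3L_{n+1}-jL_n].$$
Divide $I_{n,j}$ into intervals of length $\lambda_n$, and set $\theta(t)=1$ on the first $\kappa_{n,j}$ quarters of each. Set $\theta(t)=0$ at all other times. Define
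$$\Delta_n=[3L_{n+1},3L_{n+1}+\lambda_n],\qquad \rho_n=\frac{2\pi}{\lambda_n}\mathbf 1_{\Delta_n},$$
$$\chi_n(\eta)=\min\Big\{1,\Big(\frac{\operatorname{dist}(\eta,L_n\mathbb Z)}{\lambda_n}-1\Big)_+\Big\}.$$
For $t$ in stage $n$, put
$$\psi_n(t,\eta)=\int_{\sigma_n}^t\theta(s)\rho_n(\eta+s)\,ds,\qquad f_n(t,\eta)=\chi_n(\eta)\,e^{\psi_n(t,\eta)Q}(M_np_n)(\eta),$$
$$X_n(t)=W_n^{-1}U_tf_n(t,\cdot)\in E .$$

**Lemma 3.4** The curves $X_n$ have the following properties.

(i) $X_n$ is Lipschitz and takes values in the domain of $D$. For almost every $t$ in stage $n$,
$$X_n'=-DX_n+\theta\,W_n^{-1}\rho_nQW_nX_n,\qquad \|X_n'\|\le14/\lambda_n .$$

(ii) $\sqrt{\rho_m}\,W_mX_n(t)=0$ for $m\ne n$, and $\displaystyle\int_{\sigma_n}^{\sigma_{n+1}}\|\sqrt{\rho_n}\,W_nX_n(t)\|^2dt\le2\pi$.

(iii) $\|X_{n+1}(\sigma_{n+1})-X_n(\sigma_{n+1})\|\le2^{2-n}$.

(iv) $\|X_n(t)\|\ge3/4$. If $n>n_0$, then $X_n(t)$ vanishes on $(-\infty,L_{n+1})$.

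*Proof.* (i) The number $\psi_n(t,\eta)$ is $2\pi/\lambda_n$ times the measure of
$$\{s\in[\sigma_n,t]:\theta(s)=1\}\cap(\Delta_n-\eta).$$
So $\psi_n$ is $2\pi/\lambda_n$-Lipschitz in each variable. The function $\chi_n$ is $1/\lambda_n$-Lipschitz and vanishes near every jump of $M_np_n$. Thus $f_n$ is Lipschitz, is supported in $0\le\eta\le L_{n+1}$, and satisfies
$$|\partial_tf_n|+|\partial_\eta f_n|\le(1+4\pi)\lambda_n^{-1}|M_np_n|\quad\text{a.e.}$$
Since $\partial_tf_n=\theta(t)\rho_n(\eta+t)Qf_n$, differentiating $f_n(t,\xi-t)$ in $t$ proves (i).

(ii) The function $W_nX_n(t)$ is supported in $[t,t+L_{n+1}]$.

If $m>n$, then $W_mX_n(t)$ is supported in $(-\infty,t+L_{m+1}]$. As $t\le2L_{n+2}\le2L_{m+1}$, it vanishes almost everywhere on $\Delta_m$.

If $m<n$, then $t\ge2L_{n+1}$, and $W_mX_n(t)$ is supported in $[t-L_{n+1},\infty)\subset[L_{n+1},\infty)$. This set misses $\Delta_m\subset[0,4L_n)$, by (3.10).

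For $m=n$, the integral is at most
$$\int_{\mathbb R}|(M_np_n)(\eta)|^2\int_{\mathbb R}\rho_n(\eta+t)\,dt\,d\eta=2\pi .$$

(iii) Let $\eta$ lie in cell $j$ with $\chi_n(\eta)\ne0$. Then $\Delta_n-\eta$ is an interval of length $\lambda_n$ inside $I_{n,j}$, where $\theta$ is $\lambda_n$-periodic. Hence $\psi_n(\sigma_{n+1},\eta)=\kappa_{n,j}\pi/2$. By (3.11),
$$f_n(\sigma_n,\cdot)=\chi_nM_np_n,\qquad f_n(\sigma_{n+1},\cdot)=\chi_np_{n+1}.$$
Both $|M_np_n|$ and $|p_{n+1}|$ equal $L_{n+1}^{-1/2}$ on $[0,L_{n+1})$, and $\chi_n\ne1$ on a fraction $4^{1-n}$ of this interval. So
$$\|(1-\chi_n)M_np_n\|=\|(1-\chi_n)p_{n+1}\|\le2^{1-n}. \tag{3.12}$$
Since $W_{n+1}^{-1}M_{n+1}=W_n^{-1}$, both vectors in (iii) lie within $2^{1-n}$ of $W_n^{-1}U_{\sigma_{n+1}}p_{n+1}$.

(iv) By (3.12), $\|X_n(t)\|=\|\chi_nM_np_n\|\ge1-2^{1-n}\ge3/4$. The operator $W_n^{-1}$ enlarges supports by at most $L_{n+1}$, and $t\ge2L_{n+1}$ when $n>n_0$. This gives the last assertion. ∎

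**Theorem 3.2** Let $\phi\ge1$ be nondecreasing, and suppose that the series in (1.3) converges. Then there exist a separable real Hilbert space $H$, a closed linear subspace $\Omega$, a point $x_0\in\Omega$, a bounded linear monotone operator $B$, and step sizes with
$$1\le\beta_k\le\phi(k),\qquad\beta_k\to\infty,$$
such that the sequence $x_{k+1}=P_\Omega(I+\beta_kB)^{-1}x_k$ converges weakly but has no strongly convergent subsequence. The same holds with an unbounded skew-adjoint operator in place of $B$.

*Proof.* **Step 1: the operator.** Let $Z=\bigoplus_{n\ge n_0}E$ be the Hilbert direct sum, and put
$$H=E\oplus Z,\qquad \Omega=E\oplus\{0\},\qquad \omega_n=(a_nb_n)^{-1/2}.$$
Define $\Gamma:E\to Z$ and $\Lambda:Z\to Z$ by
$$(\Gamma f)_n=\sqrt{\omega_n\rho_n}\;W_nf,\qquad (\Lambda z)_n=\omega_nQz_n .$$
Both are bounded, since $\omega_n\le1$ and $\sum_n1/\lambda_n<\infty$. Also $\Lambda^*=-\Lambda$. Therefore
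$$S(f,z)=(Df+\Gamma^*z,\;-\Gamma f+\Lambda z)$$
is a bounded skew-adjoint perturbation of $D\oplus0$. It is skew-adjoint, and hence maximal monotone.

Put $B=I-(I+S)^{-1}$. This operator is bounded and linear, and
$$B(y+Sy)=Sy\qquad(y\in\operatorname{dom}S). \tag{3.13}$$
It is monotone because $\langle Sy,y+Sy\rangle=\|Sy\|^2$.

During stage $n$, only the $n$th component of $\Gamma X_n(t)$ can be nonzero, by Lemma 3.4(ii). With $Q$ acting on each component, define
$$z(t)=-\theta(t)\,\omega_n^{-1}Q\,\Gamma X_n(t)\in Z .$$
Then $\Lambda z=\theta\,\Gamma X_n$ and $\Gamma^*z=-\theta\,W_n^{-1}\rho_nQW_nX_n$. Lemma 3.4(i) gives, almost everywhere,
$$S(X_n,z)=\big(-X_n',\;-(1-\theta)\Gamma X_n\big),\qquad \|z\|^2=\theta\,a_nb_n\|\Gamma X_n\|^2. \tag{3.14}$$

**Step 2: the step sizes.** Stage $n$ is a union of intervals of length $\lambda_n/4$, in the interior of each of which $\theta$ is constant. Divide those with $\theta=0$ into steps of length $a_n$, and those with $\theta=1$ into steps of length $b_n$. This is possible because $a_n\le b_n\le\lambda_n/4$ are powers of two. Let $0=s_0<s_1<\cdots$ be all the resulting points, and put $\beta_k=s_{k+1}-s_k$. Clearly $\beta_k\ge1$ and $\beta_k\to\infty$.

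Suppose that step $k$ belongs to stage $n$. If $s_k<2L_{n+1}$, then $n=n_0$ and $\beta_k=a_{n_0}=1$. Otherwise, since all earlier steps have length at most $4^n$, (3.10) gives $k\ge2L_{n+1}/4^n\ge L_n$. Hence $\beta_k\le b_n\le\phi(L_n)\le\phi(k)$.

**Step 3: an approximate orbit.** For step $k$ in stage $n$, put
$$\tilde x_k=(X_n(s_k),0),\qquad y_k=\frac1{\beta_k}\int_{s_k}^{s_{k+1}}(X_n(t),z(t))\,dt .$$
Since $S$ is closed, (3.14) shows that $y_k\in\operatorname{dom}S$ and
$$\beta_kSy_k=\Big(X_n(s_k)-X_n(s_{k+1}),\;-\int_{s_k}^{s_{k+1}}(1-\theta)\Gamma X_n\,dt\Big).$$
Thus $\tilde x_{k+1}=P_\Omega(\tilde x_k-\beta_kSy_k)+r_k$, where $r_k=0$ except at the last step of a stage. By Lemma 3.4(iii),
$$\sum_k\|r_k\|\le\sum_{n\ge n_0}2^{2-n}\le\frac18. \tag{3.15}$$

Recall that $\beta_k=b_n$ where $\theta=1$, and $\beta_k=a_n$ where $\theta=0$. The Cauchy–Schwarz inequality and (3.14) give
$$
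\begin{aligned}
\|y_k-\tilde x_k\|^2&\le b_n\int_{s_k}^{s_{k+1}}\|X_n'\|^2dt+a_n\int_{s_k}^{s_{k+1}}\theta\,\|\Gamma X_n\|^2dt,\\
\|\beta_kSy_k\|^2&\le b_n\int_{s_k}^{s_{k+1}}\|X_n'\|^2dt+a_n\int_{s_k}^{s_{k+1}}(1-\theta)\|\Gamma X_n\|^2dt.
\end{aligned}
$$
Stage $n$ has length at most $2L_{n+2}$. Adding these inequalities and using Lemma 3.4(i) and (ii), we obtain
$$\sum_{k\text{ in stage }n}\big(\|y_k-\tilde x_k\|^2+\|\beta_kSy_k\|^2\big)\le784\,\frac{b_nL_{n+2}}{\lambda_n^2}+2\pi a_n\omega_n\le\varepsilon_n. \tag{3.16}$$

**Step 4: the exact orbit.** Let $x_0=\tilde x_0$, and apply Lemma 3.3 with $w_k=Sy_k$. For the operator $S$, use the points $y_k$. For the operator $B$, use the points $y_k+Sy_k$, as (3.13) allows. Since $\beta_k\ge1$, in both cases
$$\|\tilde e_k\|^2\le\big(\|y_k-\tilde x_k\|+2\|\beta_kSy_k\|\big)^2\le5\big(\|y_k-\tilde x_k\|^2+\|\beta_kSy_k\|^2\big).$$
By (3.10), (3.15) and (3.16),
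$$\|x_k-\tilde x_k\|\le\sqrt{\frac5{320}}+\frac18=\frac14\qquad(k\ge0).$$

Lemma 3.4(iv) shows that $\|\tilde x_k\|\ge3/4$ and $\tilde x_k\rightharpoonup0$. Hence $\|x_k\|\ge1/2$ for every $k$. The weak limit $x_\infty$ exists by Lemma 3.1. It is also the weak limit of $x_k-\tilde x_k$, so $\|x_\infty\|\le1/4$. Therefore no subsequence converges strongly. ∎

**Remark 3.3** The sequence in Theorem 3.2 is generated by both algorithms, with $e_k=0$ and $\gamma_k=1$. So for any fixed $\nu$ and $\gamma$, condition (1.3) is necessary and sufficient for strong convergence over all symmetric problems and all step sizes $1\le\beta_k\le\phi(k)$. The threshold is unchanged if only bounded linear operators and subspaces are allowed. For $\phi(k)=(\log\log(k+16))^p$ with $p\ge0$, it is $p\le2$.

Taking $g=I$, $A=0$, $Tu=\{Bu\}$, $Vu=\{0\}$ and $N(w,y)=w$, the example satisfies every hypothesis of [15, Theorem 3.1] except finite dimension.

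**Remark 3.4** The example needs both the projection and the varying step sizes. With a constant step size, strong convergence follows from [2]. Without the projection, it follows from the spectral theorem. Indeed, both operators are normal, and $|1+\beta\lambda|\ge|1+\lambda|>1$ whenever $\beta\ge1$, $\operatorname{Re}\lambda\ge0$ and $\lambda\ne0$.

**Remark 3.5** Subdifferentials tolerate faster growth, by an argument of the type used by Jones [12]. Let $\Omega=-\Omega$ and $B=\partial f$, where $f$ is even, proper, lower semicontinuous and convex. Since $f(0)=\min f$, the subgradient inequality gives $|\langle v_j,\bar x_k\rangle|\le\langle v_j,\bar x_j\rangle+\langle v_k,\bar x_k\rangle$. Writing $x_m-x_k=\sum_{j=m}^{k-1}(\tau_jv_j+q_j)$ and using Lemma 3.1, we get
$$|\langle x_m-x_k,x_k\rangle|\le\sum_{j\ge m}\delta_j+ck\phi(k)\delta_k+c\|x_0\|\sqrt{k\delta_k}.$$
If $\sum_{k\ge1}1/(k\phi(k))=\infty$, then $\liminf_kk\phi(k)\delta_k=0$, and strong convergence follows as in Theorem 3.1. Thus growth of order $\log k$ is allowed in this subclass. We do not determine its exact threshold.
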